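\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ReLU}{\mathtt{ReLU}}
\newcommand{\Hol}{\mathcal H^\alpha}
\newcommand{\x}{\bm x}
\newcommand{\y}{\bm y}
\newcommand{\g}{\bm g}
\newcommand{\w}{\bm w}
\newcommand{\bth}{\bm\theta}
\newcommand{\bxi}{\bm\xi}
\newcommand{\step}[2]{\par\medskip\noindent\textbf{Step #1:} #2\par\smallskip}

\title{Optimal Rates for Multigrade Training of Deep ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
ReLU networks of width $N$ and depth $L$ can approximate $\alpha$-H\"older functions on $[0,1]^d$ with error of order $(N^2L^2\log N)^{-\alpha/d}$. Multigrade training builds a network $J$ layers at a time, by fitting each new block to the sampled residual and then freezing it. We determine how much of the rate survives. If the hidden state retains the input and the current approximation, and $N$ and $J$ exceed constants, then least-squares training on polynomially many samples attains the error $(N^2LJ\log N)^{-\alpha/d}$. Conversely, the worst-case error with $n$ samples is at least of order $(N^2LJ\log(nNL))^{-\alpha/d}$, even if the weights are arbitrary real numbers and every block is optimized exactly. Thus one of the two factors $L$ in the classical rate counts the layers that are trained jointly, and layer-wise training halves the exponent of depth. The underlying capacity bound also shows that multigrade training attains the minimax rate in fixed-design regression. Finally, when some weights may be prescribed in advance, exponentially many samples are necessary and sufficient for blocks of bounded size to recover the end-to-end rate.
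\end{abstract}

\section{Introduction}\label{sec:intro}

Many numerical methods improve an approximation by fitting its residual. In an orthogonal expansion nothing is lost in this way, since the coefficients found one at a time are also the best joint choice. For a deep network the comparison is less clear. A new layer adds a correction, but it also supplies the features for later layers, and the features that give the best correction now need not be the most useful ones later.

Approximation theory describes what the best joint choice can achieve. A ReLU network of width $N$ and depth $L$ has about $N^2L$ parameters, yet it approximates $\alpha$-H\"older functions with error of order $(N^2L^2\log N)^{-\alpha/d}$ \cite{Yar,SYZ}. A linear method with as many parameters gives only $(N^2L)^{-\alpha/d}$. The second factor $L$, often called super-convergence, is the main quantitative advantage of depth on these classes.

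Multigrade deep learning \cite{Xu} divides the layers into grades and trains each grade on the residual left by the frozen earlier ones. Zhang, Shen, and Xu showed that networks of this nested form can have vanishing residuals \cite{ZSX1} and, with sine neurons, explicit error bounds at every depth \cite{ZSX2}. Both results choose the weights from the target by construction. The second paper leaves open when fitting sampled residuals gives comparable bounds at successive scales. This leads to the following question. Which rate does multigrade training actually achieve, and does it retain the advantage of depth?

\subsection{Main contributions}

Suppose that each grade has $J$ ReLU layers of width $N$, and that the total depth is $L$. Theorem~\ref{thm:main} shows that, with a suitable polynomial number of samples, the worst-case error of multigrade training on the H\"older ball is
\begin{equation}\label{eq:law}
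(N^2LJ)^{-\alpha/d}\qquad\text{up to a logarithmic factor.}
\end{equation}
When $L$ is at most polynomial in $N$, the exact order is $(N^2LJ\log N)^{-\alpha/d}$. The case $J=L$ is the end-to-end rate. For bounded $J$, super-convergence disappears.

The upper bound concerns the training procedure itself. All weights of each grade are fitted, any minimizer may be returned, and the estimate holds at every grade of a single run. The only structural requirement is that the hidden state retain the input and the current approximation.

The lower bound is the main part of the paper. It cannot come from the size of the network class, because that class contains super-convergent approximants. It also assumes nothing about the magnitude or precision of the weights, or about their continuity in the target. We prove that a block with $p$ parameters, trained to convergence, acts like at most $2p$ linear measurements of the labels together with $O(pJ\log(nNL))$ further bits. This holds for global minimizers with label-independent tie-breaking. With an arbitrarily small ridge penalty centered at a random point, it holds for all stationary points.

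Two further results describe this capacity bound. Theorem~\ref{thm:noise} shows that it limits overfitting, and deduces the minimax rate in fixed-design regression. Theorem~\ref{thm:samples} shows that the factor $\log n$ is necessary. For grades of bounded size with some prescribed weights, the optimal error has the exact order $(L\min\{L,\log n\})^{-\alpha/d}$.

\subsection{Related work}

The closest results are those of \cite{ZSX1,ZSX2}. The first constructs multigrade ReLU networks whose residuals tend to zero. The second obtains geometric rates by encoding all cell averages of a grid in one sine frequency. Its hidden state carries the input and the preceding approximation, and we adopt this feature. To our knowledge, no matching bounds were known for the networks produced by grade-wise fitting. Our work also relates to the following areas.

\paragraph{Approximation rates in width and depth.}
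The rate $(N^2L^2\log N)^{-\alpha/d}$ is due to Shen, Yang, and Zhang \cite{SYZ}, following \cite{Yar}. Nagler \cite{Nag} obtained it for all smoothness orders with bounded weights. Known lower bounds use the entropy or VC dimension of the class \cite{BHLM,Sie}, or assume that the parameters depend continuously on the target \cite{DHM}. Continuity is not available here, since minimizers jump and joint least squares does beat the continuous rate. Weight sharing also halves the exponent of depth \cite{HPY}, but it does so by shrinking the class.

\paragraph{Greedy and layer-wise training.}
Greedy approximation from a fixed dictionary is well understood \cite{Jon,BCDD}. Our upper bound adapts its averaging argument and, for grades with one layer, uses a ridge representation in the spirit of \cite{Can}. Boosting analyses of residual networks assume a weak learning condition \cite{HALS,ZCG}. Experiments show that training deeper blocks improves layer-wise learning \cite{BEO}, and a failure of layer-wise gradients for polynomial activations is given in \cite{Bar}.

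\paragraph{Conditioning on an optimizer.}
The Kac--Rice formula was used in \cite{TLT} to condition Gaussian data on a maximizer. We combine this idea with the count of activation patterns in \cite{BMM} and an algebraic count of critical values, as in the theory of the Euclidean distance degree \cite{DHOST}. The volume comparison in Section~\ref{sec:one} is related to the method of \cite{KR}. Information bounds for adaptive selection \cite{RZ} lead to conclusions like Theorem~\ref{thm:noise}(i), but exact real parameters can carry infinite mutual information.

\medskip
Section~\ref{sec:results} defines the training procedure and states the results. Section~\ref{sec:proof} derives them from two propositions, which are proved in Section~\ref{sec:aux}. Section~\ref{sec:conclusion} lists the remaining questions.

\section{Main results}\label{sec:results}

\subsection{Notation and training procedure}

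For $0<\alpha\le1$, let $\Hol$ consist of the functions $f:[0,1]^d\to[-1,1]$ with $|f(\x)-f(\x')|\le\|\x-\x'\|_\infty^\alpha$. The positive constants $c$ and $C$ depend only on $d$ and $\alpha$. Unmarked vector norms are Euclidean, and $L^p$ norms are taken on $[0,1]^d$ unless stated otherwise. The data consist of a \emph{design} $\x_1,\dots,\x_n\in[0,1]^d$ and labels $\y\in\R^n$. We write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the inner product and norm of the empirical measure, so that $\|f\|_n^2=n^{-1}\sum_if(\x_i)^2$.

Fix a width $N\ge2$ and a grade depth $J\ge1$. Starting from $\Phi_0=0$ and $\bm H_0=\bm0\in\R^N$, grade $k$ computes
\begin{equation}\label{eq:grade}
\begin{gathered}
\bm H_k(\x)=\ReLU\circ\mathcal A_{k,J}\circ\cdots\circ\ReLU\circ\mathcal A_{k,1}\bigl(\x,\Phi_{k-1}(\x),\bm H_{k-1}(\x)\bigr),\\
\Gamma_k=\mathcal A_k^{\rm out}\circ\bm H_k,\qquad \Phi_k=\Phi_{k-1}+\Gamma_k.
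\end{gathered}
\end{equation}
Each affine map $\mathcal A_{k,j}$ has $N$ outputs, and $\mathcal A_k^{\rm out}$ is a scalar affine head. Their coefficients form a vector $\bth_k\in\R^p$ with $p\le CN^2J$. The function $\Phi_k$ is a ReLU network of width $N+d+2$ and depth
\[
L=kJ.
\]
We write $\bar\Phi_k$ for $\Phi_k$ clipped to $[-1,1]$.

With the earlier grades frozen, grade $k$ is trained on the loss
\begin{equation}\label{eq:loss}
\mathcal L_k(\bth)=\|\y-\Phi_{k-1}-\Gamma_k(\cdot;\bth)\|_n^2+\lambda_k\|\bth-\w_k\|^2 .
\end{equation}
The numbers $\lambda_k$ may depend on the design but not on the labels. We call a procedure \emph{admissible} if its choices are Borel measurable and it follows one of two rules.
\begin{itemize}
\item[(G)] We have $\lambda_k\ge0$ and $\w_k=\bm0$, and $\bth_k$ is a global minimizer. The choice depends on the labels only through $\bth_1,\dots,\bth_{k-1}$ and the set of minimizers.
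\item[(S)] We have $\lambda_k>0$, and the $\w_k$ are standard Gaussian vectors, independent of each other and of the data. The parameter $\bth_k$ is any Clarke stationary point \cite{Cla}, for example any local minimizer. It may be selected using all labels and all the $\w_j$.
\end{itemize}
An admissible procedure is \emph{exact} if it returns global minimizers. These exist whenever $\lambda_k>0$, and choosing the lexicographically first one satisfies (G). The condition on ties prevents a procedure from copying the labels into weights that have no effect on the loss.

\subsection{Main theorem and its consequences}

Set $N_0=3^{d+4}d+2d+2$ and $J_0=2d+30$.

\begin{theorem}\label{thm:main}
Let $0<\alpha\le1$ and $y_i=f(\x_i)$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For all $N\ge2$ and $J,k,n\ge1$, there is a probability measure $\pi$ on $\Hol$ with the following property. For every design and every admissible procedure, a target $f$ drawn from $\pi$ satisfies
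\[
\|f-\Psi\|_{L^1}\ge c\,\bigl(N^2LJ\log(nNL)\bigr)^{-\alpha/d}
\]
with probability at least $1/2$. Here $\Psi$ may be $\Phi_k$, $\bar\Phi_k$, or any other function obtained from $\bth_1,\dots,\bth_k$ by a fixed measurable rule.
\item Let $N\ge N_0$ and $J\ge J_0$, and let the design points be independent and uniform. There are thresholds $\lambda_k^*>0$, independent of the labels, such that every exact procedure with $\lambda_k\le\lambda_k^*$ satisfies
\[
\E\|f-\bar\Phi_k\|_{L^2}^2\le C\bigl(N^2LJ\log N\bigr)^{-2\alpha/d}+C\,\frac{N^2L^2\log(NL)\log(2n)}{n}
\]
for all $f\in\Hol$ and all $k\ge1$. For smaller grades, the same bound holds with first term $Ck^{-2\alpha/d}$, provided that $N\ge2d+3$ and either $J\ge2$ or $\alpha<d/2$.
\end{enumerate}
\end{theorem}

The proof of (i) uses no property of the frozen features. They may be arbitrary functions of $\x$ and of the earlier parameters, computed with any activation. Some entries of each $\bth_k$ may also be held at prescribed values.

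The measure $\pi$ does not depend on the design, so (i) applies to random designs. The second term in (ii) is bounded by a multiple of the first once $n\ge(NL)^{6+12\alpha/d}$. This gives the precise form of \eqref{eq:law}.

\begin{corollary}\label{cor:law}
Let $N\ge N_0$, $J\ge J_0$, and $(NL)^{6+12\alpha/d}\le n\le(NL)^a$. Every procedure in Theorem~\ref{thm:main}\textup{(ii)} satisfies
\[
c_a\bigl(N^2LJ\log(NL)\bigr)^{-\alpha/d}\le\sup_{f\in\Hol}\E\|f-\bar\Phi_k\|_{L^2}\le C\bigl(N^2LJ\log N\bigr)^{-\alpha/d},
\]
where $c_a>0$ also depends on $a$. If $L\le N^a$, the two bounds have the same order.
\end{corollary}

For example, fix $N$ and $J$. With polynomially many samples, reaching error $\varepsilon$ by multigrade training takes depth $\varepsilon^{-d/\alpha}$, up to a logarithm. Joint training of the same architecture needs only depth $O(\varepsilon^{-d/(2\alpha)})$.

\subsection{Statistical capacity and sample size}

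The restriction that slows approximation also limits the fitting of noise.

\begin{theorem}\label{thm:noise}
Fix a design, and let $y_i=f(\x_i)+\sigma\xi_i$, where $f\in\Hol$ and $\bxi\in\R^n$ is standard Gaussian.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every admissible procedure and every unit vector $\bm u\in\R^n$ that is a measurable function of $\bth_1,\dots,\bth_k$,
\[
\E(\bxi\cdot\bm u)^2\le CN^2LJ\log(nNL).
\]
\item Let $N\ge N_0$ and $J\ge J_0$. There are thresholds $\lambda_k^*>0$, independent of $f$ and $\bxi$, such that every exact procedure with $\lambda_k\le\lambda_k^*$ satisfies
\[
\E\|f-\Phi_k\|_n^2\le C\bigl(N^2LJ\log N\bigr)^{-2\alpha/d}+C\sigma^2\,\frac{N^2LJ\log(nNL)}n .
\]
\end{enumerate}
\end{theorem}

Suppose that $\sigma$ is fixed, $N$ is at least a fixed positive power of $n$, and $N^2LJ\log N\asymp n^{d/(2\alpha+d)}$. Then (ii) gives the classical minimax rate $n^{-2\alpha/(2\alpha+d)}$ \cite{Sto}. For fixed $N$ and $J$, stopping at $L\asymp(n/\log n)^{d/(2\alpha+d)}$ gives $(\log n/n)^{2\alpha/(2\alpha+d)}$. If $d>2\alpha$, the VC dimension of the network class at this depth eventually exceeds $n$ \cite{BHLM}, so a VC bound would give no information.

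The factor $\log n$ in Theorem~\ref{thm:main}(i) leaves room for very large samples to help, and they can. Allow the design and some entries of each $\bth_k$ to be prescribed independently of $f$. Let $e(L,n)$ be the infimum of $\sup_{f\in\Hol}\E\|f-\bar\Phi_k\|_{L^2}$ over these choices and over all admissible procedures, with at most $n$ noiseless samples.

\begin{theorem}\label{thm:samples}
Let $J=3$, and let $N$ be a sufficiently large constant depending on $d$. For $n\ge L^3$,
\[
c\,\bigl(L\min\{L,\log n\}\bigr)^{-\alpha/d}\le e(L,n)\le C\bigl(L\min\{L,\log n\}\bigr)^{-\alpha/d}.
\]
\end{theorem}

In particular, grades of this size reach the end-to-end rate $L^{-2\alpha/d}$ exactly when $n$ is at least exponential in $L$.

\section{Proofs of the main results}\label{sec:proof}

\subsection{Proof strategy}

A trained parameter has infinitely many digits, and later layers could decode them. To prove the lower bound we must therefore find many different targets that give exactly the same parameters.

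We take the labels to be Gaussian. Apart from a term that does not involve $\bth$, the loss \eqref{eq:loss} is affine in the labels. Hence the labels leading to a given outcome lie in an affine subspace of codimension at most $2p$. A typical point belongs to a limited number of these subspaces, because each one contributes a critical value of the loss. The area formula then provides a subspace on which the outcome has substantial conditional probability. On that event the grade is fixed, and we repeat the argument inside the subspace for the next grade. The cost of each step depends only on the new grade.

For the upper bound, we compare the trained grade with a correction that replaces the current approximation on one cube of a grid. On average, this removes a fixed fraction of the excess loss, whatever the earlier grades have done.

\subsection{Affine slices and decrease of the loss}

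Let $\gamma$ denote standard Gaussian measure. For an affine subspace $A$, let $\rho(A)$ be its distance from the origin. Let $\gamma_A$ be the standard Gaussian probability measure on $A$ centered at the point nearest to the origin.

Suppose that $\y$ is an affine function of a standard Gaussian vector $\bxi\in\R^M$. Put $\g=\bxi$ under rule (G) and $\g=(\bxi,\w_1,\dots,\w_k)$ under rule (S). Then $\g$ is standard Gaussian in $\R^D$, with $D\le M+kp$.

\begin{proposition}\label{prop:slice}
Fix a design and an admissible procedure, and let $E\subseteq\{\|\g\|\le2D\}$ be a Borel set. There are an affine subspace $A\subseteq\R^D$ of codimension at most $2kp$ and a Borel set $E'\subseteq E\cap A$ such that $(\bth_1,\dots,\bth_k)$ is constant on $E'$ and
\[
\gamma(E)\le e^{\mathcal K-\rho(A)^2/4}\,\gamma_A(E'),\qquad \mathcal K=CN^2LJ\log(nNLM).
\]
\end{proposition}

\begin{proposition}\label{prop:descent}
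Let $y_i=f(\x_i)+\sigma\xi_i$ with $f\in\Hol$, $\sigma\ge0$, and independent standard Gaussian noise. Assume one of the following.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $N\ge N_0$, $J\ge J_0$, $P=N^2J^2\log N$, and the design is fixed.
\item $N\ge2d+3$, $J\ge2$, $P=1$, and the design is fixed.
\item $N\ge5$, $J=1$, $\alpha<d/2$, $P=1$, and the design points are independent and uniform.
\end{enumerate}
There are $\lambda_k^*>0$, independent of $f$ and $\bxi$, such that every exact procedure with $\lambda_k\le\lambda_k^*$ satisfies
\[
e_k:=\E\|\y-\Phi_k\|_n^2-\sigma^2\le C(kP)^{-2\alpha/d},\qquad k\ge1.
\]
\end{proposition}

\subsection{Completion of the proofs of Theorems~\ref{thm:main} and~\ref{thm:noise}}

\step{1}{The lower bound.}
Let $M=m^d$ be the smallest $d$th power with $M\ge C_1N^2LJ\log(nNL)$. Then
\[
\mathcal K\le C(1+\log C_1)N^2LJ\log(nNL),
\]
so a large constant $C_1$ ensures that $\mathcal K\le M$ and $2kp\le M/2$. Let $\varphi(\x)$ be the $\ell^\infty$ distance from $\x$ to $\R^d\setminus[0,1]^d$, and set
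\[
f_{\bxi}(\x)=m^{-\alpha}\sum_{\bm\beta\in\{0,\dots,m-1\}^d}\xi_{\bm\beta}\,\varphi(m\x-\bm\beta).
\]
The labels $f_{\bxi}(\x_i)$ are linear in $\bxi$, and $f_{\bxi}\in\Hol$ for $\bxi\in[-1,1]^M$. With $c_1=\int\varphi$, we have
\[
\|f_{\bxi}-f_{\bxi'}\|_{L^1}=c_1m^{-\alpha}M^{-1}\|\bxi-\bxi'\|_1 .
\]
Let $\pi$ be the law of $f_{\bxi}$ when $\bxi$ is conditioned on $[-1,1]^M$.

For a small $\delta>0$, let $E$ be the event that
\[
\bxi\in[-1,1]^M,\qquad \sum_{j\le k}\|\w_j\|^2\le4(D-M),\qquad \|f_{\bxi}-\Psi\|_{L^1}\le c_1\delta m^{-\alpha}.
\]
Take $A$ and $E'$ from Proposition~\ref{prop:slice}. Since $\Psi$ is constant on $E'$, any two points of $E'$ satisfy $\|\bxi-\bxi'\|_1\le2\delta M$, and hence $\|\bxi-\bxi'\|^2\le4\delta M$.

The direction space of $A$ meets the space of $\bxi$-coordinates in a subspace $X$ of dimension $M'\ge M/2$. Each translate of $X$ meets $E'$ inside a ball of radius $2\sqrt{\delta M}$. The unit ball of $X$ has volume at most $(2\pi e/M')^{M'/2}$, so Fubini's theorem gives
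\[
\gamma_A(E')\le(4e\delta M/M')^{M'/2}\le(8e\delta)^{M/4}.
\]
Thus $\gamma(E)\le e^M(8e\delta)^{M/4}\le8^{-M}$ for an absolute constant $\delta$. The cube $[-1,1]^M$ has Gaussian measure at least $2^{-M}$, so the conditional probability of $E$ is at most $1/4$. By Markov's inequality, the condition on the $\w_j$ fails with probability at most $1/4$. The error therefore exceeds $c_1\delta M^{-\alpha/d}$ with probability at least $1/2$. This proves Theorem~\ref{thm:main}(i).

\step{2}{The upper bound.}
Clipped ReLU networks of width $N+d+2$ and depth $L$ have pseudo-dimension $V\le CN^2L^2\log(NL)$ \cite{BHLM}. For a class of $[-1,1]$-valued functions $\phi$ with pseudo-dimension $V$, Theorems~9.4 and~11.4 of \cite{GKKW} give
\[
\E\sup_\phi\bigl(\|f-\phi\|_{L^2}^2-2\|f-\phi\|_n^2\bigr)\le CV\log(2n)/n .
\]
Clipping does not increase the empirical error. Theorem~\ref{thm:main}(ii) now follows from Proposition~\ref{prop:descent} with $\sigma=0$, applied conditionally on the design in cases (a) and (b). In case (a), $kP=N^2LJ\log N$.

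\step{3}{Noisy labels.}
Apply Proposition~\ref{prop:slice} with $M=n$ to $E=\{|\bxi\cdot\bm u|\ge t,\ \|\g\|\le2D\}$. On $E'$, the vector $\bm u$ equals a constant $\bm u_0$. Under $\gamma_A$, the variable $\bxi\cdot\bm u_0$ is Gaussian with variance at most one and mean at most $\rho=\rho(A)$ in absolute value. Hence
\[
\gamma(E)\le2\exp\bigl(\mathcal K-\rho^2/4-(t-\rho)_+^2/2\bigr)\le2\exp(\mathcal K-t^2/6).
\]
Integrating this tail bound gives $\E[(\bxi\cdot\bm u)^2;\|\g\|\le2D]\le C\mathcal K$. The complementary event contributes at most $\E\|\g\|^4/(2D)^2\le1$. This proves Theorem~\ref{thm:noise}(i).

For (ii), let $\bm u$ be the direction of the vector $(\Phi_k(\x_i)-f(\x_i))_i$, or a fixed unit vector if it vanishes. Expanding the training loss gives
\[
\E\|f-\Phi_k\|_n^2=e_k+2\sigma\,\E\langle\bxi,\Phi_k-f\rangle_n\le e_k+\tfrac12\E\|f-\Phi_k\|_n^2+\frac{2\sigma^2}n\E(\bxi\cdot\bm u)^2 .
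\]
The left side is finite by Proposition~\ref{prop:descent}. That proposition and (i) complete the proof.\qed

\subsection{Proof of Theorem~\ref{thm:samples}}

ReLU networks of fixed width and depth $L+1$ have worst-case $L^2$ approximation error at least $cL^{-2\alpha/d}$ on $\Hol$ \cite{Sie}. Together with Theorem~\ref{thm:main}(i), this gives the lower bound. For the upper bound, we arrange the design so that one trained bias selects among $2^b$ codes, each tested on its own sample points.

A ReLU network of bounded width can carry a bounded number of real registers. In a bounded number of layers, it can multiply a bounded register by a bit, or compare a register with a constant outside an arbitrarily short transition interval. It can therefore extract and process $b$ binary digits in $O(b)$ layers \cite{BMM}. All prescribed grades below consist of such operations.

\step{1}{Choose the codes and the design.}
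We may assume that $L$ is large. Put $t=\lfloor c_2L\rfloor$ for a small constant $c_2$. Let $b$ and $m$ be the largest powers of two with $b\le\min\{t,\frac13\log_2n\}$ and $m^d\le tb$, and put $\varepsilon=m^{-\alpha}$.

Number the grid cube of side $1/m$ with index $\bm\beta$ as follows. Start from $j=0$. For $l=1,\dots,d$, replace $j$ by $mj+\beta_l$ if $j$ is even, and by $mj+m-1-\beta_l$ otherwise. Consecutive cubes then share a face. Let $\bm z_j$ be the center of cube $j$, and write $j=rb+i$ with $0\le i<b$. We call $r$ the run of the cube. There are at most $t$ runs.

A code $s\in\{0,\dots,2^b-1\}$ with binary digits $s_0,\dots,s_{b-1}$ defines the walk $W_s(i)=\varepsilon\sum_{l<i}(2s_l-1)$. Since $|f(\bm z_{j+1})-f(\bm z_j)|\le\varepsilon$, choosing the signs one at a time gives, for each run, a code $s^*$ with
\begin{equation}\label{eq:walk}
|f(\bm z_{rb+i})-f(\bm z_{rb})-W_{s^*}(i)|\le\varepsilon\qquad\text{throughout the run}.
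\end{equation}
Use the design points $\x_{j,s}=\bm z_j+s\eta\bm e_1$, where $2^b\eta<1/(4m)$ and $(2^b\eta)^\alpha\le\varepsilon^2$. Their number is at most $tb2^b\le L^2n^{1/3}\le n$.

The first $O(t)$ grades are prescribed and have total output $-2$. Outside boundary strips of total measure $\varepsilon^2$ that avoid the design, they compute $r(\x)$, $i(\x)$, and $s(\x)=(x_1-z_{j,1})/\eta$. They also compute a register $v(\x)$ that equals $W_{s(\x)}(i(\x))$ on the design.

\step{2}{Train one bias for each run.}
Put $\Lambda=b+3$. The grade for run $r$ has no penalty and a single trained bias $\theta$. Its first layer forms $\vartheta=\ReLU(\theta)$, and its correction is
\[
\ReLU\bigl(v(\x)+\Lambda-8\Lambda|\vartheta-s(\x)|-8\Lambda|r-r(\x)|\bigr).
\]
On the design, this vanishes except at the points $\x_{rb+i,s}$ with $|\vartheta-s|<1/4$. There it equals
\[
G_\vartheta(i)=\ReLU\bigl(W_s(i)+\Lambda-8\Lambda|\vartheta-s|\bigr),
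\]
and the incoming residual is $Y_{i,s}=f(\x_{rb+i,s})+2\in[1,3]$. The sum of squared residuals therefore changes by $\sum_i[(Y_{i,s}-G_\vartheta(i))^2-Y_{i,s}^2]$.

This continuous function of $\vartheta\ge0$ vanishes for large $\vartheta$ and takes negative values. Its minimum is therefore attained, and every minimizer is within $1/4$ of a code. Compare a minimizer with the code $s^*$ and the offset $\Lambda-8\Lambda|\vartheta-s^*|=f(\bm z_{rb})+2$. Each $Y_{i,s}$ is within $\varepsilon^2$ of $f(\bm z_{rb+i})+2$, so \eqref{eq:walk} gives
\begin{equation}\label{eq:run}
\sum_i\bigl(f(\bm z_{rb+i})+2-G_\vartheta(i)\bigr)^2\le Cb\varepsilon^2 .
\end{equation}

\step{3}{Decode the trained biases.}
After each trained grade, a prescribed grade adds $\ReLU(\vartheta-2^b|r-r(\x)|)$ to a register. Outside the strips, this register ends with the value $\vartheta$ trained for the run containing $\x$. Another $O(b)$ prescribed layers round it to $s$ and compute $G_\vartheta(i(\x))$. The last grade subtracts the preceding output and adds $G_\vartheta(i(\x))-2$. The total depth is at most $L$ if $c_2$ is small, and we pad with zero grades. Summing \eqref{eq:run} over the runs and using $tb<(2m)^d$ gives $\|f-\bar\Phi_k\|_{L^2}\le C\varepsilon\le C(tb)^{-\alpha/d}$.\qed

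\section{Proofs of the auxiliary propositions}\label{sec:aux}

Sections~\ref{sec:stationary}--\ref{sec:all} prove Proposition~\ref{prop:slice}, and Section~\ref{sec:descent} proves Proposition~\ref{prop:descent}.

We use the following facts about semialgebraic sets \cite{BCR}. Such a set is either null or has interior points, and its boundary is null. It is a finite disjoint union of smooth submanifolds, each semialgebraically diffeomorphic to an open cube. A semialgebraic relation admits a semialgebraic selection, and a semialgebraic map on an open set is smooth outside a closed semialgebraic null set.

Let $\mathcal F$ be a finite family of smooth semialgebraic functions $S(\bm v,\g)$ that are affine in $\g\in\R^m$, where $\bm v$ ranges over an open set depending on $S$. We say that an affine function $z$ on $\R^m$ is \emph{critical at $\g$} for $\mathcal F$ if
\[
z=S(\bm v,\cdot)\quad\text{and}\quad\nabla_{\bm v}S(\bm v,\g)=\bm0\qquad\text{for some }S\in\mathcal F\text{ and some }\bm v .
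\]

\subsection{Stationary points of one grade}\label{sec:stationary}

Fix the values of $\bth_1,\dots,\bth_{k-1}$, and write $\Gamma_{\bth}=\Gamma_k(\cdot;\bth)$. After removing the terms that do not involve $\bth$, the loss \eqref{eq:loss} becomes
\begin{equation}\label{eq:profile}
z_{\bth}(\g)=\|\Gamma_{\bth}\|_n^2-2\langle\y-\Phi_{k-1},\Gamma_{\bth}\rangle_n+\lambda_k\|\bth\|^2-2\lambda_k\,\w_k\cdot\bth ,
\end{equation}
which is an affine function of $\g$.

\begin{lemma}\label{lem:grade}
There is a family $\mathcal F$ of polynomials $S(\bm v,\g)$, affine in $\g$ and of degree at most $2J+2$ in $\bm v\in\R^{2p}$, with $\log|\mathcal F|\le CpJ\log(nNJ)$ and the following property. If $\bth$ is Clarke stationary for the data $\g$, then $z_{\bth}$ is critical at $\g$ for $\mathcal F$.
\end{lemma}

\begin{proof}
Index the $nNJ$ pairs consisting of a design point and a neuron by $\iota$. The pattern $\bm s$ of $\bth$ has $s_\iota=1$ if the corresponding preactivation is positive, and $s_\iota=0$ otherwise. Replacing each ReLU by multiplication by $s_\iota$ turns the preactivations into polynomials $a_{\bm s,\iota}(\bth)$ of degree at most $J$. It turns \eqref{eq:profile} into a polynomial $Z_{\bm s}(\bth,\g)$ of degree at most $2J+2$ in $\bth$.

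A collection of $nN$ polynomials of degree at most $J$ in $p$ variables has at most $(8eJnN)^p$ sign patterns \cite{War,GJ}. Applying this layer by layer shows that at most $(8eJnN)^{pJ}$ patterns occur.

Let $\bth$ be stationary with pattern $\bm s$, and let $I$ be the set of pairs whose preactivation vanishes at $\bth$. Near $\bth$, the loss is a continuous selection of the polynomials $Z_{\bm s'}$ with $\bm s'=\bm s$ outside $I$. Its Clarke subdifferential at $\bth$ thus lies in the convex hull of their gradients.

Let $\mathcal I$ be the ideal generated by the $a_{\bm s,\iota}$ with $\iota\in I$. By induction over the layers,
\[
a_{\bm s',\iota}\equiv a_{\bm s,\iota}\quad\text{and}\quad s'_\iota a_{\bm s',\iota}\equiv s_\iota a_{\bm s,\iota}\pmod{\mathcal I}.
\]
Indeed, the first congruence follows from the second one in the preceding layer. It implies the second one in the current layer, since either $s'_\iota=s_\iota$ or both sides lie in $\mathcal I$. Hence $Z_{\bm s'}-Z_{\bm s}\in\mathcal I$. The generators vanish at $\bth$, so the gradient of this difference at $\bth$ lies in the span of the $\nabla a_{\bm s,\iota}(\bth)$ with $\iota\in I$. By stationarity, $\nabla_{\bth}Z_{\bm s}(\bth,\g)$ lies in the same span, which is generated by at most $p$ of these vectors.

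Put $a_{\bm s,0}=0$, and let $\mathcal F$ consist of the polynomials
\[
S\bigl((\bth,\bm\mu),\g\bigr)=Z_{\bm s}(\bth,\g)+\sum_{l=1}^p\mu_l\,a_{\bm s,\iota_l}(\bth),
\]
where $\bm s$ is an occurring pattern and each $\iota_l$ is a pair or $0$. For suitable $\iota_l\in I\cup\{0\}$ and $\bm\mu$, both partial gradients vanish at the stationary point, and $S((\bth,\bm\mu),\cdot)=z_{\bth}$. Finally, $|\mathcal F|\le(8eJnN)^{pJ}(nNJ+1)^p$.
\end{proof}

\subsection{Conditioning on one grade}\label{sec:one}

We need two short lemmas. The first shows that a critical function is generically determined by its value.

\begin{lemma}\label{lem:generic}
Let $\mathcal F$ be any finite family as at the beginning of this section. For almost every $\g$, distinct functions that are critical at $\g$ take distinct values at $\g$.
\end{lemma}

\begin{proof}
The exceptional set is semialgebraic. If it is not null, there are $S,S'\in\mathcal F$ and smooth maps $\bm v(\g),\bm v'(\g)$ that witness the failure on an open set. Differentiate the identity $S(\bm v(\g),\g)=S'(\bm v'(\g),\g)$. The derivatives in the first argument vanish, so the affine functions $S(\bm v(\g),\cdot)$ and $S'(\bm v'(\g),\cdot)$ have the same linear part. They also agree at $\g$, so they coincide. This is a contradiction.
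\end{proof}

\begin{lemma}\label{lem:poly}
Let $\Theta$ be a polynomial of degree at most $q$ on $\R^m$, and let $R^2\ge\max\{m,2\}$. Then $|\Theta(\bm t)|\le e(3R)^q\|\Theta\|_{L^1(\gamma)}$ for $\|\bm t\|\le R$.
\end{lemma}

\begin{proof}
We use Mehler's formula and Gaussian hypercontractivity \cite{Jan}. For the orthonormal Hermite polynomials $h_{\bm\nu}$ and $\tau=R^{-2}$,
\[
\sum_{|\bm\nu|\le q}h_{\bm\nu}(\bm t)^2\le\tau^{-q}\sum_{\bm\nu}\tau^{|\bm\nu|}h_{\bm\nu}(\bm t)^2=\tau^{-q}(1-\tau^2)^{-m/2}e^{\tau\|\bm t\|^2/(1+\tau)}\le e^2R^{2q}.
\]
Thus $|\Theta(\bm t)|\le eR^q\|\Theta\|_2$, with norms taken under $\gamma$. The inequalities $\|\Theta\|_4\le3^{q/2}\|\Theta\|_2$ and $\|\Theta\|_2\le\|\Theta\|_1^{1/3}\|\Theta\|_4^{2/3}$ give $\|\Theta\|_2\le3^q\|\Theta\|_1$.
\end{proof}

The next lemma is the central step of the lower bound.

\begin{lemma}\label{lem:slice}
Let $\mathcal F$ be a finite family of polynomials on $\R^q\times\R^m$, affine in $\g$ and of degree at most $\Delta\ge1$ in $\bm v$. Put $K=|\mathcal F|\Delta^q$, and let $R^2\ge\max\{m,2\}$. Let $E\subseteq\{\|\g\|\le R\}$ be a Borel set of positive measure. Suppose that each $\g\in E$ is assigned, in a Borel way, a function $z^{\g}$ that is critical at $\g$.

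Then there are an affine subspace $A$ of codimension at most $q$ and a Borel set $E'\subseteq E\cap A$ such that $\g\mapsto z^{\g}$ is constant on $E'$ and
\[
\gamma(E)\le3K(5R)^q\,e^{-\rho(A)^2/4}\,\gamma_A(E').
\]
Moreover, $A$ is invariant under every translation that leaves all the functions $S(\bm v,\cdot)$ unchanged.
\end{lemma}

\begin{proof}
We first bound the number of critical values. We then associate affine subspaces with the critical functions, bound their overlap, and integrate over them.

\step{1}{An equation for the critical values.}
For $\g\in\mathbb C^m$, the complex critical set of $S(\cdot,\g)$ has at most $\Delta^q$ irreducible components by B\'ezout's inequality \cite{Hei}. The polynomial $S(\cdot,\g)$ is constant on each of them. Consider the constructible set of pairs $(\g,t)$ such that $t$ is a critical value of some $S(\cdot,\g)$. It has at most $K$ points above each $\g$.

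The components of its Zariski closure that dominate $\mathbb C^m$ are hypersurfaces. Counting points above a generic $\g$ shows that their degrees in $t$ sum to at most $K$. The other components lie above the zero set of a nonzero polynomial in $\g$. Multiplying these equations gives a nonzero polynomial $G(\g,t)$, of degree at most $K$ in $t$, such that
\begin{equation}\label{eq:values}
G\bigl(\g,z(\g)\bigr)=0\qquad\text{whenever $z$ is critical at $\g$}.
\end{equation}

\step{2}{Parametrize the critical functions.}
By Step~1 and Lemma~\ref{lem:generic}, at most $K$ functions are critical at almost every $\g$. Order them by their values and choose their witnesses semialgebraically. We obtain finitely many open semialgebraic sets $O_\nu$ and smooth semialgebraic maps
\[
z_\nu(\g)=S_\nu(\bm v_\nu(\g),\cdot),\qquad \nabla_{\bm v}S_\nu(\bm v_\nu(\g),\g)=\bm0,\qquad\g\in O_\nu,
\]
that list all critical functions at almost every $\g$. We regard $z_\nu$ as a map into the space $\R^{m+1}$ of affine functions. After subdividing, it has constant rank $r_\nu\le q$, and its image has dimension $r_\nu$.

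Partition the union of the images into finitely many smooth cells so that each image is a union of cells. Under $z_\nu$, the preimage of a cell of dimension less than $r_\nu$ has no interior and is null. We may therefore replace $O_\nu$ by the interiors of the preimages of the cells of dimension $r_\nu$.

Parametrize cell $\kappa$ by a cube, and write $T_\kappa(\bm u,\cdot)$ for the affine function with parameter $\bm u$. Each branch now has the form $z_\nu(\g)=T_\kappa(\bm u_\nu(\g),\cdot)$, where $\bm u_\nu$ is a submersion. Restrict $\bm u$ to the open set $V_\kappa$ that is the union of the images of these submersions. Distinct pairs $(\kappa,\bm u)$ give distinct affine functions.

\step{3}{Define the subspaces and bound their overlap.}
For $\bm u\in V_\kappa\subseteq\R^r$, put
\[
A_{\kappa,\bm u}=\{\g\in\R^m:\nabla_{\bm u}T_\kappa(\bm u,\g)=\bm0\}.
\]
For $\g\in O_\nu$, the function $\g'\mapsto T_\kappa(\bm u_\nu(\g'),\g)=S_\nu(\bm v_\nu(\g'),\g)$ has zero derivative at $\g'=\g$. Since $\bm u_\nu$ is a submersion,
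\begin{equation}\label{eq:member}
\g\in A_{\kappa,\bm u_\nu(\g)} .
\end{equation}
The $r$ affine functions $\partial_{u_i}T_\kappa(\bm u,\cdot)$ are linearly independent, because the parametrization is an immersion. By \eqref{eq:member} they have a common zero, so their linear parts are independent as well. Thus $A_{\kappa,\bm u}$ is an affine subspace of codimension exactly $r$. It has the stated invariance, since each $T_\kappa(\bm u,\cdot)$ is one of the functions $S(\bm v,\cdot)$.

For each $\bm u\in V_\kappa$, some fiber $\bm u_\nu^{-1}(\bm u)$ is a nonempty submanifold of codimension $r$. By \eqref{eq:member}, it is an open subset of $A_{\kappa,\bm u}$. The polynomial $\g\mapsto G(\g,T_\kappa(\bm u,\g))$ vanishes there by \eqref{eq:values}, and hence on all of $A_{\kappa,\bm u}$.

Consequently, $T_\kappa(\bm u,\g)$ is a root of $G(\g,\cdot)$ whenever $\g\in A_{\kappa,\bm u}$. For almost every $\g$, this polynomial is nonzero, and different pairs give different roots by Lemma~\ref{lem:generic} for the family $\{T_\kappa\}$. We conclude that
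\begin{equation}\label{eq:overlap}
\#\{(\kappa,\bm u):\g\in A_{\kappa,\bm u}\}\le K\qquad\text{for almost every }\g\in\R^m .
\end{equation}

\step{4}{Integrate over the subspaces.}
We suppress $\kappa$ in the notation. Write the points of $A_{\bm u}$ as $\bm c_{\bm u}+\bm B_{\bm u}\bm t$ with $\bm t\in\R^{m-r}$, where $\bm c_{\bm u}$ is nearest to the origin and $\bm B_{\bm u}$ has orthonormal columns. Locally these can be chosen smoothly in $\bm u$, and we split $V_\kappa$ into countably many Borel pieces accordingly.

The Jacobian matrix of $(\bm u,\bm t)\mapsto\bm c_{\bm u}+\bm B_{\bm u}\bm t$ has $r$ columns that are affine in $\bm t$, and its other columns do not depend on $\bm t$. Its determinant $\Theta_{\bm u}(\bm t)$ is thus a polynomial of degree at most $q$. For Borel $F\ge0$, the area formula gives
\[
\int_{\R^m}\sum_{\bm u:\,\g\in A_{\bm u}}F(\bm u,\g)\,d\g=\int_{V_\kappa}\int_{\R^{m-r}}F(\bm u,\bm c_{\bm u}+\bm B_{\bm u}\bm t)\,|\Theta_{\bm u}(\bm t)|\,d\bm t\,d\bm u ,
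\]
where integration in dimension zero means evaluation.

First let $F$ be the centered Gaussian density with covariance $2\bm I$, and put $I_{\bm u}=\int|\Theta_{\bm u}(\sqrt2\,\bm t)|\,d\gamma(\bm t)$. By \eqref{eq:overlap},
\begin{equation}\label{eq:mass}
\sum_\kappa\int_{V_\kappa}(4\pi)^{-r/2}e^{-\|\bm c_{\bm u}\|^2/4}\,I_{\bm u}\,d\bm u\le K .
\end{equation}
Next let $F$ be the standard Gaussian density times the indicator of
\[
E_{\bm u}=\{\g\in E\cap A_{\bm u}:z^{\g}=T_\kappa(\bm u,\cdot)\}.
\]
By \eqref{eq:member}, these sets cover almost all of $E$. On $E_{\bm u}$ we have $\|\bm t\|\le R$, so Lemma~\ref{lem:poly} gives $|\Theta_{\bm u}(\bm t)|\le e(3R)^qI_{\bm u}$. Using \eqref{eq:mass}, we obtain
\begin{align*}
\gamma(E)&\le e(3R)^q\sum_\kappa\int_{V_\kappa}(2\pi)^{-r/2}e^{-\|\bm c_{\bm u}\|^2/2}\,\gamma_{A_{\bm u}}(E_{\bm u})\,I_{\bm u}\,d\bm u\\
&\le e(3\sqrt2R)^qK\,\sup_{\kappa,\bm u}\,e^{-\|\bm c_{\bm u}\|^2/4}\gamma_{A_{\bm u}}(E_{\bm u}).
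\end{align*}
A pair $(\kappa,\bm u)$ that nearly attains the supremum gives $A$ and $E'$.
\end{proof}

\subsection{Conditioning on all grades}\label{sec:all}

\begin{proof}[Proof of Proposition~\ref{prop:slice}]
We may assume that $\gamma(E)>0$. Starting from $A_0=\R^D$ and $E_0=E$, we construct nested affine subspaces $A_j$ and nested Borel sets $E_j\subseteq A_j$. The parameters $\bth_1,\dots,\bth_j$ will be constant on $E_j$. Under rule (S), $A_j$ will also be invariant under translations of $\w_{j+1},\dots,\w_k$.

Suppose that $A_{j-1}$ and $E_{j-1}$ are given. Freeze the first $j-1$ grades at their values on $E_{j-1}$, and take the family $\mathcal F$ of Lemma~\ref{lem:grade} for grade $j$. Restrict this family and the functions $z_{\bth}$ to $A_{j-1}$. Use orthonormal coordinates on $A_{j-1}$ centered at its point nearest to the origin. In these coordinates, $E_{j-1}$ still lies in the ball of radius $R=2D$.

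Remove the exceptional null set of Lemma~\ref{lem:generic} from $E_{j-1}$, and apply Lemma~\ref{lem:slice} with $z^{\g}=z_{\bth_j(\g)}$. It gives a subspace $A_j$ of codimension at most $2p$ in $A_{j-1}$ and a set $E_j$ on which $z^{\g}$ equals a fixed function $z$. By Pythagoras' theorem,
\begin{equation}\label{eq:onestep}
e^{-\rho(A_{j-1})^2/4}\gamma_{A_{j-1}}(E_{j-1})\le3K(10D)^{2p}\,e^{-\rho(A_j)^2/4}\gamma_{A_j}(E_j),
\end{equation}
where $\log K\le CpJ\log(nNJ)$. The family $\mathcal F$ does not involve $\w_{j+1},\dots,\w_k$, so $A_j$ has the required invariance.

It remains to check that $\bth_j$ is constant on $E_j$. Under (S), $A_{j-1}$ contains all directions of $\w_j$. By \eqref{eq:profile}, the gradient of $z_{\bth}$ in these directions is $-2\lambda_j\bth$. Hence $z$ determines $\bth_j$.

Under (G), let $\g\in E_j$. The functions $z_{\bth}$ of all minimizers are critical at $\g$ and have the same value there, so they all equal $z$ by Lemma~\ref{lem:generic}. Conversely, every $\bth$ with $z_{\bth}=z$ is a minimizer. The set of minimizers is therefore the same throughout $E_j$, and so is the selected parameter.

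Finally, multiply \eqref{eq:onestep} over $j=1,\dots,k$. Since $kp\le CN^2L$ and $D\le M+kp$, we have $k\log(3K(10D)^{2p})\le CN^2LJ\log(nNLM)$. The proposition follows with $A=A_k$ and $E'=E_k$.
\end{proof}

\subsection{Decrease of the training loss}\label{sec:descent}

\begin{proof}[Proof of Proposition~\ref{prop:descent}]
We argue by induction on $k$, starting from $e_0\le1$. We first show that for each integer $m\ge1$, and for $\lambda_k$ small enough independently of $f$,
\begin{equation}\label{eq:recursion}
e_k\le(1-m^{-d})\,e_{k-1}+Cm^{-d}(m^dP)^{-2\alpha/d}.
\end{equation}

\step{1}{Replace the approximation on one cube.}
Consider cases (a) and (b). By \cite[Corollary~1.2]{SYZ}, ReLU networks of width $N'\ge3^{d+4}d$ and depth $J'\ge2d+29$ approximate every function in $\Hol$ uniformly within $C(N'^2J'^2\log N')^{-\alpha/d}$. Since $\Hol$ is compact, a finite set of networks of width $N-2d-2$ and depth $J-1$ approximates all of $\Hol$ within $CP^{-\alpha/d}$. In case (b), the zero network suffices.

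Partition $[0,1]^d$ into $m^d$ disjoint cubes $Q$ of side $1/m$, each a product of intervals. If $\bm a$ is the lower corner of $Q$, then $\x\mapsto m^\alpha(f(\bm a+\x/m)-f(\bm a))$ belongs to $\Hol$. Rescaling gives a network $\phi_Q$ of the above size with $|f-\phi_Q|\le C(m^dP)^{-\alpha/d}$ on $Q$. Its coefficients are bounded independently of $f$. Let $F$ equal $\phi_Q$ on each $Q$.

Choose a closed box $\prod_l[b_l,b_l']\subseteq Q$ containing the design points in $Q$, and put
\begin{gather*}
h_Q(\x)=\sum_{l=1}^d\bigl(\ReLU(b_l-x_l)+\ReLU(x_l-b_l')\bigr),\\
\Gamma_Q=\ReLU(\phi_Q-\Phi_{k-1}-\Lambda h_Q)-\ReLU(\Phi_{k-1}-\phi_Q-\Lambda h_Q).
\end{gather*}
One grade \eqref{eq:grade} realizes $\Gamma_Q$, using $2d$ neurons per layer for $h_Q$ and two for $\Phi_{k-1}$. Call its parameter $\bth_Q$. At the design points in $Q$ we have $\Gamma_Q=\phi_Q-\Phi_{k-1}$. At the others, $\Gamma_Q=0$ if $\Lambda=B(1+\|\Phi_{k-1}\|_n)$, where $B$ is large and independent of the labels.

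The trained parameter does at least as well as each $\bth_Q$. Averaging over $Q$ gives
\[
\|\y-\Phi_k\|_n^2\le(1-m^{-d})\|\y-\Phi_{k-1}\|_n^2+m^{-d}\|\y-F\|_n^2+\lambda_k\max_Q\|\bth_Q-\w_k\|^2 .
\]
Here $\E\|\y-F\|_n^2\le\sigma^2+C(m^dP)^{-2\alpha/d}$. The induction hypothesis bounds $\E\|\Phi_{k-1}\|_n^2$ independently of $f$. The expectation of the last term is therefore at most $m^{-d}(m^dP)^{-2\alpha/d}$ for small $\lambda_k$. This proves \eqref{eq:recursion}.

\step{2}{Treat grades with one layer.}
In case (c), extend $f$ to a function supported in $[-1,2]^d$ with H\"older norm at most $C$. Fix a real Schwartz function $\chi$ with integral one and spectrum in the unit ball, and put $F_j=f*2^{jd}\chi(2^j\cdot)$. Then $\|f-F_j\|_{L^2(\R^d)}\le C2^{-j\alpha}$. The functions $f_0=F_0$ and $f_j=F_j-F_{j-1}$ have spectrum in the ball of radius $2^j$ and $L^2(\R^d)$ norm at most $C2^{-j\alpha}$.

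The hat function $\kappa_j(t)=2^j\ReLU(1-2^j|t|)$ is a combination of three ReLUs, and $\widehat\kappa_j(r)\ge1/2$ for $|r|\le2^j$. Let $\bm\omega$ be uniform on the unit sphere. Fourier inversion in polar coordinates gives
\[
f_j(\x)=\E_{\bm\omega}\int_\R a_{j,\bm\omega}(b)\,\kappa_j(\bm\omega\cdot\x-b)\,db,\qquad
\widehat a_{j,\bm\omega}(r)=c_d\,|r|^{d-1}\frac{\widehat f_j(r\bm\omega)}{\widehat\kappa_j(r)} .
\]
The functions $a_{j,\bm\omega}$ are real, and $\E_{\bm\omega}\|a_{j,\bm\omega}\|_{L^2(\R)}^2\le C2^{j(d-1-2\alpha)}$ by Plancherel's theorem.

On the unit cube, only $|b|\le\sqrt d+1$ contributes, and each ridge function $\kappa_j(\bm\omega\cdot\x-b)$ has squared $L^2$ norm at most $C2^j$. Sampling $(\bm\omega,b)$ uniformly thus gives a random three-neuron network $\psi_j$ with $\E\psi_j=f_j$ on the cube and $\E\|\psi_j\|_{L^2}^2\le C2^{j(d-2\alpha)}$.

Put $\ell=\lceil\log_2m\rceil$. Choose $j\in\{0,\dots,\ell\}$ with probability $q_j$ proportional to $2^{j(d/2-\alpha)}$, and set $\psi=\psi_j/q_j$. Then $\E\psi=F_\ell$ and, since $\alpha<d/2$,
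\[
\E\|\psi\|_{L^2}^2\le C\Bigl(\sum_{j\le\ell}2^{j(d/2-\alpha)}\Bigr)^2\le Cm^{d-2\alpha}.
\]
The correction $\Gamma=m^{-d}(\psi-\Phi_{k-1})$ uses five neurons, and its coefficients have second moments bounded independently of $f$. Separating mean and variance and using convexity,
\[
\E_\psi\|\y-\Phi_{k-1}-\Gamma\|_n^2\le(1-m^{-d})\|\y-\Phi_{k-1}\|_n^2+m^{-d}\|\y-F_\ell\|_n^2+m^{-2d}\,\E_\psi\|\psi\|_n^2 .
\]
The law of $\psi$ does not depend on the design or the noise. Taking expectations and choosing $\lambda_k$ small proves \eqref{eq:recursion}.

\step{3}{Choose the scale.}
Put $\beta=2\alpha/d\le2$ and $m=\max\{1,\lfloor(k/12)^{1/d}\rfloor\}$. The last term of \eqref{eq:recursion} is then at most $C_2m^{-d}(kP)^{-\beta}$, where $C_2$ depends only on $d$ and $\alpha$. We claim that $e_k\le2C_2(kP)^{-\beta}$. This is immediate if $m=1$. Otherwise,
\[
(k-1)^{-\beta}\le(1+6/k)k^{-\beta}\le(1+m^{-d}/2)k^{-\beta},
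\]
and the induction hypothesis gives
\[
e_k\le C_2(kP)^{-\beta}\bigl(2(1-m^{-d})(1+m^{-d}/2)+m^{-d}\bigr)\le2C_2(kP)^{-\beta}.\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Multigrade least squares converges at an explicit rate at every grade, provided that the hidden state retains the input and the current approximation. With polynomially many samples, its error on H\"older classes is $(N^2LJ)^{-\alpha/d}$ up to a logarithmic factor. Freezing the earlier grades thus reduces the effective capacity from about $N^2L^2$ to about $N^2LJ$. The same quantity controls the fitting of noise, so the procedure still attains the minimax rate in fixed-design regression.

Three questions remain. The lower bound uses the squared loss and piecewise polynomial trained layers. It does not cover trained sine neurons, since one unbounded frequency can fit arbitrarily many values \cite{ZSX2}, and we do not know whether it holds for activations such as $\tanh$. The upper bound assumes that each grade is minimized globally, and it is open whether local optimization attains the same rate. Finally, when $\log L\gg\log N$, Corollary~\ref{cor:law} leaves a gap between $\log N$ and $\log(NL)$, like the one that remains for end-to-end approximation \cite{SYZ,Nag}.

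\end{document}
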